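# How far convexity goes: Optimal convex programs for the negative perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ labeled Gaussian points in $\mathbb R^d$ and $\kappa<0$, the negative perceptron asks for a unit vector whose margins are all at least $\kappa$. Montanari, Zhong and Zhou showed that, for random labels and large $|\kappa|$, solutions exist up to $n/d\approx\log|\kappa|/\Phi(\kappa)$, while a linear program finds one up to $1/\Phi(\kappa)$. We determine what can be gained by minimizing an arbitrary convex function of the weights and the margins instead.

For every $\kappa<0$ we find the exact threshold $\delta_{\rm cvx}(\kappa)$ of this class and, above it, the exact exponent of the best success probability. One linear program attains both. As $\kappa\to-\infty$ the threshold is $(1+o(1))/\Phi(\kappa)$, and the exponent at density $b/\Phi(\kappa)$ tends to $b-1-\log b$. Consequently, reaching a fraction $x$ of the satisfiability threshold takes $|\kappa|^{(x+o(1))d}$ convex programs. For labels correlated with a linear signal, the known linear programming bound is also asymptotically optimal, even among convex programs that know the signal.

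## 1 Introduction

### 1.1 Motivation: Convex surrogates for a non-convex problem

Let $(x_i,y_i)_{i\le n}$ be i.i.d. with $x_i\sim\mathsf N(0,I_d)$ and $y_i\in\{\pm1\}$, and let $A\in\mathbb R^{n\times d}$ have rows $y_ix_i^\top$. A *$\kappa$-margin solution* is a unit vector $\theta$ with $A\theta\ge\kappa\mathbf 1$. For $\kappa<0$, finding one is a non-convex problem.

Montanari, Zhong and Zhou [MZZ] used this problem to show how overparametrization can make learning tractable. Let $n/d\to\delta$, and let $\Phi$ be the Gaussian distribution function. For random labels, they located the existence threshold and the threshold of a linear program with a random objective:
$$\delta_{\rm s}(\kappa)=(1+o_\kappa(1))\frac{\log|\kappa|}{\Phi(\kappa)},\qquad \delta_{\rm lin}(\kappa)=\frac1{\Phi(\kappa)}.\tag{1}$$
They asked whether better algorithms can close the gap.

Their program is one convex surrogate among many. One could change the objective, add losses and penalties, or couple the samples. This raises four questions.

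- **Q1.** *Threshold:* Up to which density does the best convex program succeed?
- **Q2.** *Cost of going further:* How many convex programs must be tried above that density?
- **Q3.** *Signal:* Does the answer change when the labels are informative?
- **Q4.** *Other algorithms:* Is the obstruction specific to convexity?

### 1.2 Convex programs

**Definition 1.** A *convex program* is a proper, lower semicontinuous, convex function $F:\mathbb R^d\times\mathbb R^n\to(-\infty,\infty]$. Its output $\theta_F$ is the minimizer of least norm of
$$\theta\mapsto F(\theta,A\theta),$$
provided the minimum is finite and attained. The program *succeeds at margin $\kappa$* if $\theta_F$ exists, is nonzero, and $\theta_F/\|\theta_F\|$ is a $\kappa$-margin solution. We set
$$\mathsf P_{n,d}(\kappa)=\sup_F\ \mathbb P(F\text{ succeeds at margin }\kappa).$$

No separability, symmetry, smoothness or growth condition is imposed, and $F$ need not be efficiently computable. A random $F$ independent of $A$ is covered by conditioning. The class contains every convex empirical risk of the margins with convex penalties and constraints. In particular it contains both programs of [MZZ].

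One member plays a special role:
$$\text{maximize }\ \langle\mathbf 1,A\theta\rangle\qquad\text{subject to }\ A\theta\ge-\mathbf 1.\tag{LP}$$
Up to normalization, this is the program that [MZZ] designed to exploit a signal in the labels. It turns out to be exactly optimal when there is no signal.

## 2 Main results

**Q1.** *Threshold.* For random labels and every $\kappa<0$, convex programs have the threshold
$$\delta_{\rm cvx}(\kappa)=\frac1{\Phi(\kappa-c_\kappa)},\qquad\text{where } c_\kappa>0\text{ solves }\ \mathbb E\max(c,\kappa-G)^2=\Phi(\kappa-c)$$
and $G\sim\mathsf N(0,1)$. It is attained by (LP). For instance, $\delta_{\rm cvx}(-1.5)\approx20.8$, whereas $\delta_{\rm lin}(-1.5)\approx15.0$. However, $\delta_{\rm cvx}/\delta_{\rm lin}\to1$ as $\kappa\to-\infty$. In this limit no convex program improves on [MZZ] even by a constant factor (Theorem 1).

**Q2.** *Cost of going further.* Above the threshold, $\mathsf P_{n,d}(\kappa)=e^{-dI(\delta,\kappa)+o(d)}$ for an explicit $I>0$, and (LP) is again optimal (Theorem 2). The barrier therefore survives any data-dependent choice among $e^{(I-\varepsilon)d}$ programs. At $\delta=x\,\delta_{\rm s}(\kappa)$ with $0<x<1$, the number of programs that is necessary and sufficient is $|\kappa|^{(x+o_\kappa(1))d}$ (Corollary 3).

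**Q3.** *Signal.* In the linear signal model, the density reached by the linear program of [MZZ] is optimal up to a factor $1+o_\kappa(1)$ (Theorem 4).

**Q4.** *Other algorithms.* For every $\kappa<0$, message passing succeeds strictly above $\delta_{\rm cvx}(\kappa)$. The gain is at least a factor $e/2-o_\kappa(1)$ (Proposition 5). Our bounds thus separate convex programming from polynomial time. They are not lower bounds for all efficient algorithms.

## 3 Further related work

The existence threshold has been studied by Gaussian comparison [Sto, MZZ] and by the replica method [FP, AMZ]. Two recent preprints [OAI] prove a variational formula for the free energy and a sharp feasibility threshold at margin $-1$. These works concern existence rather than algorithms.

Message passing algorithms were constructed by El Alaoui and Sellke [ES] and by Montanari and Zhou [MZ]. Huang, Sellke and Sun [HSS] characterize what Lipschitz algorithms achieve through a stochastic control problem. This is the strongest hardness result we know for the model. Since their class includes message passing, Proposition 5 shows that its threshold is not $\delta_{\rm cvx}$. In addition, we assume no stability of the output and obtain the exact exponent of the success probability.

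Particular linear programs for the binary perceptron are analyzed in [LSZ, ZL]. Chen and El Alaoui [CE] compare the program of [MZZ] with a typical solution.

The closest work in spirit is that of Celentano and Montanari [CM], who bound the estimation error of least squares with any symmetric convex penalty. The idea of optimizing over a whole class of convex procedures, and comparing with message passing, comes from that paper and from [BBEY]; see also [CS]. Here the objective is jointly convex and otherwise arbitrary, and the bound is sharp at the scale of large deviations.

The usual tool for such problems is Gordon's inequality [Gor] in its convex form [TOH], which compares optimal values. We need control of minimizers, so we use a Kac–Rice computation modeled on the kinematic and Steiner formulas for convex cones [ALMT, MT]. Our analysis of (LP) sums over bases, as is classical for facets of random polytopes; see for example [BO].

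### 3.1 Notations

We write $\phi=\Phi'$ and $m=\phi/\Phi$. Thus $m(x)=\mathbb E[G\mid G\ge-x]$, and $x+m(x)$ is positive and strictly increasing. The standard Gaussian measure in any dimension is $\gamma$. Inequalities between vectors are entrywise. We always let $n,d\to\infty$ with $n/d\to\delta$. A term $o_\kappa(1)$ vanishes when afterwards $\kappa\to-\infty$.

## 4 The case of random labels

Here $y_i$ is uniform and independent of $x_i$, so $A$ has i.i.d. standard Gaussian entries.

### 4.1 The threshold of convex programming

**Definition 2.** For $\kappa<0$, let $c_\kappa$ be the unique positive solution of $\mathbb E\max(c,\kappa-G)^2=\Phi(\kappa-c)$, and set $\delta_{\rm cvx}(\kappa)=1/\Phi(\kappa-c_\kappa)$.

**Theorem 1.** *Let $\kappa<0$ and $\delta>2$.*

*(a) If $\delta<\delta_{\rm cvx}(\kappa)$, then (LP) succeeds at margin $\kappa$ with high probability.*

*(b) If $\delta>\delta_{\rm cvx}(\kappa)$, then $\mathsf P_{n,d}(\kappa)\to0$.*

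*Moreover, $\delta_{\rm lin}(\kappa)<\delta_{\rm cvx}(\kappa)=(1+o_\kappa(1))\,\delta_{\rm lin}(\kappa)$.*

### 4.2 The optimal probability of success

**Definition 3.** Let $\mathsf h(\delta)=\delta\log\delta-(\delta-1)\log(\delta-1)$ and
$$\Psi_{\delta,\kappa}(\rho,c)=\mathsf h(\delta)+\log\Phi(\rho\kappa-c)+(\delta-1)\log\Phi(\rho c-\kappa)-\frac{1-\rho^2}{2}\big(\kappa^2+(\delta-1)c^2\big).$$
For $\delta>\delta_{\rm cvx}(\kappa)$, set
$$I(\delta,\kappa)=-\min_{\rho\in[0,1]}\ \max_{c\in\mathbb R}\ \Psi_{\delta,\kappa}(\rho,c).$$

**Theorem 2.** *Let $\kappa<0$ and $\delta>\delta_{\rm cvx}(\kappa)$. Then $I(\delta,\kappa)>0$ and*
$$\lim\frac1d\log\mathsf P_{n,d}(\kappa)=\lim\frac1d\log\mathbb P\big(\text{(LP) succeeds at margin }\kappa\big)=-I(\delta,\kappa).$$
*Moreover, for any $\varepsilon>0$, uniformly over $b\in[1+\varepsilon,|\kappa|]$,*
$$I\big(b/\Phi(\kappa),\kappa\big)=b-1-\log b+o_\kappa(1).\tag{2}$$

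Say that a family of convex programs, fixed independently of the data, *succeeds* if at least one of its members does.

**Corollary 3.** *Let $\varepsilon>0$.*

*(a) If $\delta>\delta_{\rm cvx}(\kappa)$, every family of at most $e^{(I(\delta,\kappa)-\varepsilon)d}$ convex programs fails with high probability.*

*(b) Fix $x\in(0,1)$, let $\kappa$ be sufficiently negative, and let $\delta=x\log|\kappa|/\Phi(\kappa)$. Every family of at most $|\kappa|^{(x-\varepsilon)d}$ convex programs fails with high probability. Some family of at most $|\kappa|^{(x+\varepsilon)d}$ linear programs succeeds with high probability.*

**Remark.** The member of the family may be selected after seeing the data, at unlimited computational cost. Part (a) therefore covers random restarts and tuning over a grid. It also shows that a mixed-integer convex program needs at least $(I/\log2-o(1))d$ binary variables to succeed above $\delta_{\rm cvx}$.

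## 5 Labels correlated with a linear signal

Now let $\mathbb P(y_i=1\mid x_i)=\varphi(\langle x_i,\theta_*\rangle)$, where $\|\theta_*\|=1$ and $\varphi$ is nondecreasing. We use the tail assumption of [MZZ]: for some $\alpha,C_{\rm tail}>0$,
$$\omega(x):=1+\varphi(x)-\varphi(-x)=(2C_{\rm tail}+o(1))e^{\alpha x}\quad\text{as }x\to-\infty.\tag{3}$$
Put $\delta_0(\kappa)=e^{\alpha|\kappa|}/(2C_{\rm tail}\Phi(\kappa))$. By [MZZ, Section 5.2], linear programming succeeds for $\delta\le(1-\varepsilon)\delta_0(\kappa)$ once $\kappa$ is sufficiently negative. The converse holds for every convex program.

**Theorem 4.** *Assume (3). For each $\varepsilon>0$ there is $\underline\kappa<0$ such that, if $\kappa<\underline\kappa$ and $\delta\ge(1+\varepsilon)\delta_0(\kappa)$, then*
$$\limsup\frac1d\log\mathsf P_{n,d}(\kappa)<0.$$

Here $\theta_*$ is fixed before the supremum over $F$ is taken, so the program may depend on it.

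## 6 Beyond convexity

The next statement is a short consequence of an achievability theorem of [MZ].

**Proposition 5.** *For random labels and each $\kappa<0$, there is $\delta_1(\kappa)>\delta_{\rm cvx}(\kappa)$ such that, for $\delta<\delta_1(\kappa)$, a polynomial-time algorithm finds a $\kappa$-margin solution with high probability. One can take $\delta_1(\kappa)\ge(e/2-o_\kappa(1))\,\delta_{\rm cvx}(\kappa)$.*

## 7 Proof ideas

This section is informal. Complete proofs are in the appendices.

**Two budgets.** The normalized margins of a convex minimizer look like $g+f$, where $g$ is standard Gaussian and $f$ is a correction. The correction obeys a length budget, $\|f\|^2\le d$, and a budget on degrees of freedom, $-\langle g,f\rangle\le d$. Convexity also forces $f$ to decrease with $g$. The cheapest decreasing correction with $g+f\ge\kappa\mathbf 1$ is $f_i=\max(c,\kappa-g_i)$. It uses $n\,\mathbb E\max(c,\kappa-G)^2$ of the first budget and $n\Phi(\kappa-c)$ of the second. Both run out at $\delta_{\rm cvx}$.

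**Upper bound.** For a general $F$ there is no limiting scalar problem, and the minimizer need not concentrate. We instead bound its law by a Gaussian measure (Lemma B.2). On the Gaussian side, we freeze the coordinates of $g$ below a cutoff. Convexity then confines the successful values of the other coordinates to a half-space (Lemma C.1). A Chernoff bound for that half-space turns out to be exponentially sharp.

**The linear program.** Summing over bases gives an exact three-dimensional integral for the law of the margin of (LP). Its exponent is $\Psi$.

**Linear signal model.** We condition on the signal coordinate and apply Lemma B.2 again. A comparison in convex order replaces the half-space argument.

## 8 Conclusion

For random labels, maximizing the average margin is the best convex method for the negative perceptron, both in threshold and in exponent. The factor $\log|\kappa|$ in (1) cannot be recovered by a better convex surrogate.

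We have not determined the threshold at fixed $\kappa$ in the signal model, nor whether $e^{(I+o(1))d}$ programs always suffice. Adaptive sequences of programs and semidefinite lifts fall outside Definition 1. It would be interesting to know how the threshold grows with the number of adaptive rounds.

## Appendix A. Properties of $\delta_{\rm cvx}$ and $I$

In Definition 2, the left side increases to infinity on $c\ge0$ and the right side decreases. At $c=0$,
$$\mathbb E(\kappa-G)_+^2=\Phi(\kappa)\big[1+\kappa(\kappa+m(\kappa))\big]<\Phi(\kappa).$$
So $c_\kappa$ exists and is unique. The equation gives $0<c_\kappa\le\Phi(\kappa)^{1/2}$, which proves the last assertion of Theorem 1.

Write $\Psi=\Psi_{\delta,\kappa}$. Then
$$\partial_\rho\Psi=\kappa\,[\rho\kappa+m(\rho\kappa-c)]+(\delta-1)\,c\,[\rho c+m(\rho c-\kappa)],\tag{4}$$
$$\partial_c\Psi=-m(\rho\kappa-c)+(\delta-1)\big[\rho\, m(\rho c-\kappa)-(1-\rho^2)c\big].\tag{5}$$
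The quantity $-\Psi(1,c)/\delta$ is the relative entropy between Bernoulli laws with means $1/\delta$ and $\Phi(\kappa-c)$. Hence $\Psi(1,c)\le0$, with equality exactly when $\Phi(\kappa-c)=1/\delta$. At that value of $c$,
$$\partial_\rho\Psi(1,c)=\kappa^2+(\delta-1)c^2+\delta(\kappa+c)\phi(\kappa-c)=\delta\,\mathbb E\max(c,\kappa-G)^2-1.\tag{6}$$

**Lemma A.1.** *(a) If $\delta>\delta_{\rm cvx}(\kappa)$, then $I>0$, and there are $\rho\in(0,1)$ and $c>0$ with $\nabla\Psi(\rho,c)=0$ and $\Psi(\rho,c)=-I$.*

*(b) If $2<\delta<\delta_{\rm cvx}(\kappa)$, then $\min_{\rho\in[1,2]}\Psi_{\delta,\kappa'}(\rho,c)<0$ for all $\kappa'\le\kappa$ and $c\ge0$.*

*Proof.* (a) The function $\Psi$ is convex in $\rho$, because
$$\frac{\rho^2x^2}{2}+\log\Phi(\rho x-y)=\log\int_y^\infty e^{\rho xv}\phi(v)\,dv.$$
For $\rho\in[0,1]$ it is strictly concave in $c$, and it tends to $-\infty$ uniformly as $|c|\to\infty$. So the maximizer $c(\rho)$ is continuous. The function $\Psi_*(\rho)=\Psi(\rho,c(\rho))$ is convex and $C^1$, with derivative (4).

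We have $\Psi_*(1)=0$ and $c(1)>c_\kappa$. By (6), $\Psi_*'(1)\ge\delta/\delta_{\rm cvx}-1>0$, so $I>0$. By (5), $c(0)<0$. Let $\rho_0$ be the largest zero of $c(\cdot)$. By (4), $\Psi_*'(\rho_0)<0$. Hence $\Psi_*$ is minimized in $(\rho_0,1)$, where $c(\rho)>0$.

(b) Take $\rho=1$ unless $\Phi(\kappa'-c)=1/\delta$. In that case $0\le c<c_\kappa$, so the right side of (6), at $\kappa'$, is at most $\delta/\delta_{\rm cvx}(\kappa)-1<0$. Then take $\rho$ slightly larger than $1$. ∎

*Proof of (2).* Let $\delta=b/\Phi(\kappa)$, so that $\mathsf h(\delta)=1+\log\delta+o_\kappa(1)$. By (4), $\Psi(\rho,0)$ decreases in $\rho$. Thus
$$-I\ge\Psi(1,0)=1+\log b-b+o_\kappa(1).$$
For the converse, take $1-\rho^2=\delta^{-1/4}$. If $|c|\le\delta^{-1/4}$, then $\Phi(\rho\kappa-c)$ and $\Phi(\kappa-\rho c)$ are both $\Phi(\kappa)(1+O(\kappa^2\delta^{-1/4}))$. This gives $\Psi\le1+\log b-b+o_\kappa(1)$. Otherwise $\Psi\le\mathsf h(\delta)-(\delta-1)\delta^{-3/4}/2\le-b$ for large $|\kappa|$. ∎

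## Appendix B. The minimizer of a convex program

Call $F$ *regular* if it is finite, $C^\infty$ and strongly convex.

**Lemma B.1.** *For any law of $A$ and any $\kappa'<\kappa$,*
$$\mathsf P_{n,d}(\kappa)\le\sup_{F\text{ regular}}\mathbb P(F\text{ succeeds at margin }\kappa').$$

*Proof.* Fix $n,d,F$, and a matrix $A$ on which $F$ succeeds. We approximate $F$ in three steps.

First, as $\varepsilon\downarrow0$, the output of $F+\varepsilon\|\theta\|^2$ converges to the least-norm minimizer $\theta_F$.

Second, the Moreau envelopes $F^\eta$ increase to $F$ as $\eta\downarrow0$, and for $\eta\le1$ they share an affine minorant. So the outputs of $F^\eta(\theta,z)+\varepsilon\|\theta\|^2+\eta\|z\|^2$ stay bounded and converge to the output of $F+\varepsilon\|\theta\|^2$.

Third, these functions are strongly convex with Lipschitz gradient. Gaussian mollification approximates them uniformly by regular functions, so the outputs converge again.

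The conditions $\theta\ne0$ and $A\theta>\kappa''\|\theta\|\mathbf 1$ are open in $\theta$, for any $\kappa''$. Apply Fatou's lemma at each step, lowering the margin slightly each time. ∎

Now let $F$ be regular and $A$ standard Gaussian, with $n\ge d\ge2$. Write $p=(p_1,p_2)\in\mathbb R^d\times\mathbb R^n$ and
$$\Sigma=\{p:\ p_1\ne0,\ \nabla_2F(p)\ne0,\ \langle p,\nabla F(p)\rangle=0\}.$$
By strong convexity, $\Sigma$ is a smooth hypersurface that meets each ray from the origin at most once. For $p\in\Sigma$ define
$$(\theta,z)=\frac p{\|p_1\|},\qquad(w,-u)=\frac{\nabla F(p)}{\|\nabla_2F(p)\|},\qquad s=\langle w,\theta\rangle=\langle u,z\rangle.$$
Let $\hat p=(\theta_F,A\theta_F)$. For $p\in\Sigma$, the first-order conditions say that
$$\hat p=p\iff A\theta=z\ \text{ and }\ A^\top u=w.\tag{7}$$
If $\theta_F\neq0$, then $\hat p\in\Sigma$ almost surely. Indeed, $\nabla_2F(\hat p)=0$ forces $\hat p$ to be the global minimizer $p^0$ of $F$, and $Ap_1^0=p_2^0$ has probability zero when $p_1^0\ne0$.

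For $\Delta\in\mathbb R$, let $\mathcal D_\Delta$ be the set of $(p,t)\in\Sigma\times(0,\infty)$ such that $a:=t-s-\Delta>0$. On this set define
$$T_\Delta(p,t)=(h,g):=(w+a\theta,\ z-tu).$$
Then $\langle h,\theta\rangle=t-\Delta$ and $\langle u,g\rangle=s-t=-a-\Delta$. For two points with the same $h$, substitution gives the algebraic identity
$$\langle w,\theta'\rangle-\langle u,z'\rangle=\langle u,g-g'\rangle+a\big(1-\langle\theta,\theta'\rangle\big)+t'\big(1-\langle u,u'\rangle\big).\tag{8}$$

**Lemma B.2.** *(a) If $h=h'$ and $F(p')\le F(p)$, then $\langle u,g'\rangle\ge s-t$. The map $T_\Delta$ is injective.*

*(b) The law of $\hat p$ restricted to $\Sigma$ is a sum of measures $P_0,\dots,P_{d-1}$ such that, for all $\Delta$ and all Borel sets $U\subseteq\mathcal D_\Delta$,*
$$\sum_{k=0}^{d-1}\int_U e^{-at}\frac{(at)^k}{k!}\,dt\,P_k(dp)\le\sqrt{2\pi}\,e^{\Delta^2/2}\,\gamma(T_\Delta U).\tag{9}$$

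*Proof.* (a) By convexity, $\langle\nabla F(p),p'\rangle\le\langle\nabla F(p),p\rangle=0$. So the left side of (8) is nonpositive, which gives the inequality. If also $g=g'$, then (8) forces $\theta=\theta'$ and $u=u'$. Hence $t=t'$ and $z=z'$, and so $p=p'$.

(b) **Step 1. Coordinates on $\Sigma$.** Dots denote derivatives along a tangent vector $\dot p$. Let $E=\theta^\perp\times u^\perp$, and define
$$\ell=\langle u,\dot z\rangle-\langle w,\dot\theta\rangle,\qquad\xi=(\dot\theta,-\dot u)\in E,\qquad\eta=\text{the projection of }(\dot w,\dot z)\text{ on }E.$$
The number $\ell$ is a nonzero multiple of $\langle\nabla F,\dot p\rangle$. Suppose $\ell=0$. Tangency to $\Sigma$ then gives $\langle p,\nabla^2F\,\dot p\rangle=0$, and therefore
$$\langle\xi,\eta\rangle=\langle\dot\theta,\dot w\rangle-\langle\dot u,\dot z\rangle=\frac{\langle\dot p,\nabla^2F\,\dot p\rangle}{\|p_1\|\,\|\nabla_2F\|}>0\qquad(\dot p\ne0).$$
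So $\dot p\mapsto(\ell,\xi)$ is injective. By dimension it is an isomorphism onto $\mathbb R\times E$. Let $\mathrm{vol}$ be the measure on $\Sigma$ for which it preserves volume.

On $\{\ell=0\}$ we have $\eta=H\xi$ with $H+H^\top\succ0$. All principal minors of $H$ are then positive, so
$$\det\big(H+\mathrm{diag}(aI_{d-1},tI_{n-1})\big)=\sum_{j,k}c_{jk}\,a^jt^k,\qquad c_{jk}=c_{jk}(p)\ge0.$$

**Step 2. The law of $\hat p$.** The matrices satisfying (7) are
$$A=z\theta^\top+uw^\top-s\,u\theta^\top+B,\qquad B\theta=0,\quad B^\top u=0.$$
For these, $\|A\|_F^2=\|z\|^2+\|w\|^2-s^2+\|B\|_F^2$. The map $(p,B)\mapsto A$ is injective, and it is an isometry in the directions of $B$.

The remaining orthonormal coordinates of $\dot A$ are $u^\top\dot A\theta$ and the projection of $(\dot A^\top u,\dot A\theta)$ on $E$. Differentiating (7) shows that they equal $\ell$ and $\eta+J_B\xi$, where
$$J_B=\begin{pmatrix}0&B^\top\\-B&0\end{pmatrix}.$$
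The Jacobian is thus $\det(H+J_B)$, which is positive because $J_B$ is skew-symmetric.

Let $B$ be standard Gaussian, and expand this determinant in the minors of $J_B$. Flipping signs of rows and columns of $B$ shows that the non-principal minors have mean zero. A principal minor with $j$ indices in the first block and $k$ in the second vanishes unless $j=k$. If $j=k$, it is the square of a $k\times k$ Gaussian determinant and has mean $k!$. Hence $\mathbb E\det(H+J_B)=\sum_kk!\,c_{kk}$.

By the area formula, the law of $\hat p$ on $\Sigma$ is $\sum_kP_k$, where
$$P_k(dp)=(2\pi)^{-(n+d-1)/2}\,e^{-(\|z\|^2+\|w\|^2-s^2)/2}\,k!\,c_{kk}\,\mathrm{vol}(dp).$$

**Step 3. The Jacobian of $T_\Delta$.** We have
$$\langle\theta,\dot h\rangle=\dot t-\langle w,\dot\theta\rangle,\qquad\langle\theta,\dot h\rangle+\langle u,\dot g\rangle=\ell.$$
The projection of $(\dot h,\dot g)$ on $E$ is $\eta+\mathrm{diag}(aI,tI)\xi$. So the Jacobian with respect to $dt\,\mathrm{vol}(dp)$ is $\sum_{j,k}c_{jk}a^jt^k$. Also,
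$$\|h\|^2+\|g\|^2=\|z\|^2+\|w\|^2-s^2+\Delta^2+2at.$$
Apply the area formula to the injective map $T_\Delta$ and drop the terms with $j\ne k$. This gives (9). ∎

## Appendix C. The barrier for random labels: Proof of Theorem 1(b) and the upper bound in Theorem 2

For $r\le\kappa<0$ and $\mu,\nu\ge0$, define
$$Q_\kappa=\int_{-\infty}^re^{\mu x(\kappa-x)-\nu(\kappa-x)^2/2}\phi(x)\,dx+\sup_{y\in\mathbb R}\ e^{(\mu^2-\nu)y^2/2}\,\Phi(\mu y-r).$$

**Lemma C.1.** *Let $\mathcal G\subseteq\mathbb R^n$, $L:\mathcal G\to\mathbb R$ and $f:\mathcal G\to\mathbb R^n$ be Borel. Suppose that $g+f(g)\ge\kappa\mathbf 1$ and $\|f(g)\|\le T$ on $\mathcal G$, and that*
$$\langle f(g),g'\rangle\ge-K\quad\text{whenever }L(g')\le L(g).$$
*Then $\gamma(\mathcal G)\le e^{\mu K+\nu T^2/2}Q_\kappa^n$.*

*Proof.* Let $g'\sim\gamma$, and condition on $J=\{i:g_i'<r\}$ and on $g'_J$. Let $\mathcal G_0$ be the part of $\mathcal G$ consistent with this information. For $g\in\mathcal G_0$ and $f=f(g)$, Markov's inequality gives
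$$\mathbb P\big(g'\in\mathcal G_0,\ L(g')\le L(g)\ \big|\ J,g'_J\big)\le e^{\mu K+\nu T^2/2}\prod_{i=1}^n\mathbb E\big[e^{\mu f_ig_i'-\nu f_i^2/2}\ \big|\ J,g_J'\big].$$
For $i\in J$ we have $g_i'=g_i<0$ and $f_i\ge\kappa-g'_i>0$. So the $i$-th factor is at most its value at $f_i=\kappa-g_i'$. For $i\notin J$, the factor is at most the supremum in $Q_\kappa$ divided by $\Phi(-r)$.

The resulting bound does not depend on $g$. The events on the left are nested and exhaust $\mathcal G_0$ along a sequence of choices of $g$. So the same bound holds for the conditional probability of $\mathcal G_0$. Taking expectations proves the lemma. ∎

**Step 1. Parameters.** Take $(\rho,c)$ from Lemma A.1(a), and set
$$\lambda=\frac{m(\rho\kappa-c)}{(\delta-1)\,m(\rho c-\kappa)},\qquad r=\kappa-\lambda c,\qquad\mu=\frac{\rho-\lambda}\lambda,\qquad\nu=\mu^2+\frac{1-\rho^2}{\lambda^2}.$$
By (5),
$$(\rho-\lambda)\,m(\rho c-\kappa)=(1-\rho^2)c.\tag{10}$$
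In particular $0<\lambda<\rho<1$.

The function under the supremum in $Q_\kappa$ is log-concave, and by (10) it is stationary at $y=\lambda c$. Substituting $x=\kappa-\lambda v$ in the integral, we get
$$Q_\kappa=\lambda\,e^{-(1-\rho^2)\kappa^2/2}\,\Phi(\rho\kappa-c)+e^{-(1-\rho^2)c^2/2}\,\Phi(\rho c-\kappa).$$
Since $e^{-(1-\rho^2)\kappa^2/2}\phi(\rho\kappa-c)=e^{-(1-\rho^2)c^2/2}\phi(\rho c-\kappa)$, the two summands are in the ratio $1:(\delta-1)$. It follows that
$$\delta\log Q_\kappa-\log\lambda=\Psi(\rho,c)=-I.\tag{11}$$

Fix $\kappa'\in(r,\kappa)$, keeping $r,\mu,\nu$ unchanged, and let $F$ be regular. Below, $C$ depends only on $\delta$ and $\kappa$.

**Step 2. A bound for each $k$ and $s$.** At $\hat p$ we have $|s|\le\|A\|_{\rm op}$. This exceeds $n$ with probability at most $e^{-n^2/8}$ for large $n$. Put $\varepsilon=n^{-10}$. For $k\le d-1$ and $|s_0|\le n$, we bound $P_k(\mathcal S)$, where
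$$\mathcal S=\{p\in\Sigma:\ z\ge\kappa'\mathbf 1,\ s_0\le s\le s_0+\varepsilon\}.$$
Let $\tau,a_0\in[n^{-2},2n^2]$ be numbers to be chosen in Step 3. Set
$$t_0=\lambda\tau,\qquad\Delta=t_0-a_0-s_0,\qquad U=\mathcal S\times[t_0,t_0+\varepsilon].$$
On $U$ we have $|a-a_0|\le\varepsilon$, so (9) gives
$$P_k(\mathcal S)\le\frac{C\,k!}{\varepsilon\,(a_0t_0)^k}\ e^{a_0t_0+\Delta^2/2}\ \gamma(T_\Delta U).$$
On $T_\Delta U$ we have $\|h\|\ge t-\Delta\ge s_0+a_0$. By Lemma B.2(a), each section of $T_\Delta U$ at fixed $h$ satisfies Lemma C.1 at margin $\kappa'$, with
$$f=tu,\qquad L=F(p),\qquad T=t_0+\varepsilon,\qquad K=t_0(t_0-s_0)+1.$$
Expanding the definitions,
$$a_0t_0+\frac{\Delta^2}2+\mu t_0(t_0-s_0)+\frac{\nu t_0^2}2=\frac{(s_0+a_0)^2}2-\rho\tau s_0+\frac{\tau^2}2.$$
Therefore $P_k(\mathcal S)\le C\varepsilon^{-1}W\,Q_{\kappa'}^n$, where
$$W=\frac{k!}{(\lambda\tau a_0)^k}\exp\Big\{\frac{(s_0+a_0)^2}2-\rho\tau s_0+\frac{\tau^2}2\Big\}\ \gamma\big(\|h\|\ge s_0+a_0\big).$$

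**Step 3. Choice of $\tau$ and $a_0$.** Let $\bar k=k+\frac12$, and note that $k!\,\bar k^{-k}\le C\sqrt d\,e^{-k}$. Since $\lambda<\rho$,
$$\lambda y\,e^{1-\rho y}\le1\quad\text{for all }y>0.\tag{12}$$

*Case $s_0\sqrt d\le d-\bar k$.* Let $\tau$ be the positive root of $\tau(\tau-s_0)=\bar k$, and let $a_0=\tau-s_0$. Then $\tau\le\sqrt d$, so $\tau s_0=\tau^2-\bar k\le d-k$. Bounding the probability by one,
$$W\le k!\,(\lambda\bar k)^{-k}e^{\bar k+(1-\rho)\tau s_0}\le C\sqrt d\,\lambda^{-d}\big(\lambda e^{1-\rho}\big)^{d-k}.$$

*Case $s_0\sqrt d>d-\bar k$.* Let $y=s_0\sqrt d/(d-\bar k)\in(1,2n\sqrt d]$, $\tau=\sqrt d$ and $a_0=\bar ky/\sqrt d$. Then $s_0+a_0=y\sqrt d$. The chi-square bound $\gamma(\|h\|\ge y\sqrt d)\le y^de^{d(1-y^2)/2}$ gives
$$W\le C\sqrt{dy}\,\lambda^{-d}\big(\lambda y\,e^{1-\rho y}\big)^{d-\bar k}.$$

In both cases $\tau$ and $a_0$ lie in the allowed range, and (12) gives $W\le Cn^2\lambda^{-d}$. Sum over $k$ and over an $\varepsilon$-grid of values $s_0$. Uniformly over regular $F$,
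$$\mathbb P(F\text{ succeeds at margin }\kappa')\le n^C\lambda^{-d}Q_{\kappa'}^n+e^{-n^2/8}.$$
By Lemma B.1, $\limsup d^{-1}\log\mathsf P_{n,d}(\kappa)\le\delta\log Q_{\kappa'}-\log\lambda$. As $\kappa'\uparrow\kappa$, the right side tends to $-I$ by (11). Theorem 1(b) follows because $I>0$. ∎

## Appendix D. The linear program: Proof of Theorem 1(a) and the lower bound in Theorem 2

### D.1 An exact formula

Let $a_i$ denote the rows of $A$. A set $J\subset[n]$ of size $d$ is an optimal basis of (LP) if the vertex $-A_J^{-1}\mathbf 1$ is feasible and the solution $U$ of
$$A_J^\top U+\sum_{i\notin J}a_i=0\tag{13}$$
satisfies $U\ge\mathbf 1$. Almost surely, none of these inequalities is tight apart from the $d$ that define the vertex. So when (LP) has an optimum, both the optimum and its basis are unique. For $\delta>2$, with high probability no $\theta\ne0$ satisfies $A\theta\ge0$ [Cov], and then an optimum exists.

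Fix $J$. Let $O$ be an orthogonal matrix with last row $\mathbf 1^\top/\sqrt d$. Let $A_0$ consist of the first $d-1$ rows of $OA_J$, and let $\bar a$ be the last row. Write $OU=(U_0,\sqrt d\,\bar U)$.

The normalized vertex is the unit vector $\theta\in\ker A_0$ for which $\hat\kappa:=\langle\bar a,\theta\rangle/\sqrt d$ is negative. It satisfies $A_J\theta=\hat\kappa\mathbf 1$. The margins $z_i=\langle a_i,\theta\rangle$, $i\notin J$, are i.i.d. standard Gaussian, and $\hat\kappa$ has the law of $-|G|/\sqrt d$. The variables $A_0$, $\hat\kappa$ and $z$ are independent. The vertex is feasible exactly when $z\ge\hat\kappa\mathbf 1$.

Let $\bar z$ be the average of the $z_i$, and let $\delta_n=n/d$. The component of (13) along $\theta$ gives
$$\bar U=-(\delta_n-1)\bar z/\hat\kappa.$$
The orthogonal component shows that, given $(A_0,\hat\kappa,z)$,
$$U_0\sim\mathsf N\big(0,R^2(A_0A_0^\top)^{-1}\big),\qquad R^2=d\bar U^2+n-d.$$
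For a fixed unit vector $e$, the variable $1/\langle e,(A_0A_0^\top)^{-1}e\rangle$ is $\chi^2_2$. Indeed, it has the law of the squared distance from one row of $A_0$ to the span of the others.

By rotation invariance we may therefore write
$$U_i=\bar U+\frac R\chi\,(G_i-\bar G),$$
where $G_1,\dots,G_d$ are standard Gaussian with average $\bar G$, and $\chi^2\sim\chi_2^2$. These variables are independent of each other and of $(\hat\kappa,z)$. Put
$$c=\chi/R,\qquad\bar v=c\bar U,\qquad\Pi_N(x)=\mathbb P\Big(\min_{i\le N}\Big(G_i-\frac1N\sum_{j\le N}G_j\Big)\ge-x\Big).$$
A Gaussian sample mean is independent of the centered sample. Hence, for Borel $\mathcal B\subset(-\infty,0)$,
$$\mathbb P\big(\text{(LP) has an optimum with margin in }\mathcal B\big)=\binom nd\,\mathbb E\big[\mathbf 1_{\mathcal B}(\hat\kappa)\,\Pi_{n-d}(\bar z-\hat\kappa)\,\Pi_d(\bar v-c)\big].\tag{14}$$
Here $\hat\kappa\bar v+(\delta_n-1)c\bar z=0$. The density of $(\hat\kappa,\bar z,c)$ on $(-\infty,0)\times\mathbb R\times(0,\infty)$ is
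$$\frac{\sqrt{d(n-d)}}\pi\,R^2c\,\exp\Big\{-\frac d2\big[\hat\kappa^2+\bar v^2+(\delta_n-1)(\bar z^2+c^2)\big]\Big\}.\tag{15}$$

### D.2 Asymptotics

We need two estimates on $\Pi_N$. Let $\bar G$ now denote the average of $G_1,\dots,G_N$. Independence gives $\Pi_N(x)\,\mathbb P(\bar G\ge x-y)\le\Phi(y)^N$. So, uniformly for bounded $x$ and $y$,
$$\frac1N\log\Pi_N(x)\le\log\Phi(y)+\frac{(x-y)^2}2+o(1).\tag{16}$$
Conditionally on $\min_iG_i\ge-y$, we have $\bar G\to m(y)$ in probability. If $x>y+m(y)$ and $\varepsilon$ is small, this gives $(1-o(1))\Phi(y)^N\le\Pi_N(x)\,\mathbb P(\bar G\ge m(y)-\varepsilon)$. Hence
$$\liminf\frac1N\log\Pi_N(x)\ge\log\Phi(y)+\frac{m(y)^2}2\qquad\text{for }x>y+m(y).\tag{17}$$

Apply (16) to the two factors in (14), with $y=\rho c-\hat\kappa$ and $y=\rho\hat\kappa-c$ respectively. Include the density (15) and $\binom nd=e^{d\mathsf h(\delta)+o(d)}$. On compact sets with $\hat\kappa$ bounded away from zero, the total exponent divided by $d$ is at most
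$$\Psi_{\delta,\hat\kappa}(\rho,c)-\rho\big[\hat\kappa\bar v+(\delta-1)c\bar z\big]+o(1)=\Psi_{\delta,\hat\kappa}(\rho,c)+o(1).\tag{18}$$

*Proof of Theorem 1(a).* Take $\mathcal B=(-\infty,\kappa]$. The event $\max(|\hat\kappa|,|\bar z|,c)>M$ has probability at most $5e^{-dM^2/2}$. For a large constant $M$ its contribution to (14) is therefore exponentially small.

The function $\min_{\rho\in[1,2]}\Psi_{\delta,\hat\kappa}(\rho,c)$ is continuous on the compact set $[-M,\kappa]\times[0,M]$. It is negative there by Lemma A.1(b). By (18), the rest of (14) is also exponentially small. ∎

*Proof of the lower bound in Theorem 2.* Take $\mathcal B=[\kappa,0)$ and $(\rho,c)$ from Lemma A.1(a). Consider the point with this $c$, with $\hat\kappa=\kappa$, and with $\bar z=\rho c+m(\rho c-\kappa)$. Since (4) vanishes, at this point $\bar v\to\rho\kappa+m(\rho\kappa-c)$.

Both arguments of $\Pi$ in (14) thus have the form $y+m(y)$, for the values of $y$ used in (18). At such arguments the right sides of (16) and (17) agree. Now apply (17) with slightly smaller values of $y$, using that $\Pi_N$ is nondecreasing. For any $\varepsilon>0$, the total exponent is at least $\Psi(\rho,c)-\varepsilon$ on a fixed neighborhood of the point.

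Integrating over the part of this neighborhood where $\hat\kappa\ge\kappa$ shows that (LP) succeeds with probability at least $e^{-d(I+2\varepsilon)}$ for large $d$. ∎

## Appendix E. The barrier in the linear signal model: Proof of Theorem 4

Take $\theta_*$ as the first basis vector. Then $A=(\zeta,Z)$, where $Z$ is a standard Gaussian matrix independent of the column $\zeta$. The $\zeta_i$ are i.i.d. with density $\phi\,\omega$. The function $\omega$ is nondecreasing, and $\omega(x)+\omega(-x)=2$.

By (3), the density $\phi\,\omega$ is within constant factors of the strongly log-concave function $e^{-x^2/2+\alpha\min(x,0)}$. It therefore satisfies a logarithmic Sobolev inequality. Consequently, if $g\sim\gamma$ is independent of $\zeta$, every 1-Lipschitz function of $(\zeta,g)$ deviates from its mean by more than $x$ with probability at most $2e^{-x^2/C}$, where $C$ does not depend on $n$ [BGL, Chapter 5].

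**Lemma E.1.** *Let $\kappa<0$ and $q\in[-1,1]$, and let $V=q\zeta_1+\sqrt{1-q^2}\,G$ have density $\mathsf p$. Put $\Lambda=|\kappa|$ if $q\ge0$, and $\Lambda=|\kappa|/2$ if $q<0$. Then $\mathsf p\le2\phi$, and:*

*(a) $\Lambda\,\mathbb P(V<\min(x,\kappa))\,\mathbb P(V>x)\le \mathsf p(x)$ for all $x$.*

*(b) If $\omega(\kappa)\le1/2$, then $\Lambda\,\mathbb E(\kappa-V)_+\ge|\kappa|\,\mathbb E(\kappa-\zeta_1)_+$.*

*Proof.* We have $\mathsf p=\phi\,\omega_q$, where $\omega_q(x)=\mathbb E\,\omega(qx+\sqrt{1-q^2}\,G)\in[0,2]$ and $\omega_q(0)=1$. We use $|x|\Phi(x)\le\phi(x)$ for $x<0$, and $2\phi(0)\Phi(-x)\le\phi(x)$ for $x\ge0$.

*Case $q\ge0$.* Here $\omega_q$ is nondecreasing. For $x\le0$,
$$|\kappa|\,\mathbb P(V<\min(x,\kappa))\le \mathsf p(\min(x,\kappa))\le \mathsf p(x).$$
For $x>0$, the left side of (a) is at most $\phi(0)\cdot2\Phi(-x)\le \mathsf p(x)$.

For (b), write $\mathbb P(V<x)=\mathbb E[\omega(G);\,G'<x]$, where $G'$ is a standard Gaussian correlated with $G$. Among events of probability $\Phi(x)$, the event $\{G<x\}$ minimizes the integral of $\omega(G)$. So $\mathbb P(V<x)\ge\mathbb P(\zeta_1<x)$, which gives (b).

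*Case $q<0$.* Here $\omega_q$ is nonincreasing. For $x\le0$, the left side of (a) is at most $\phi(x)\le \mathsf p(x)$. For $x>0$, it is at most $\phi(0)\,\omega_q(x)\,\Phi(-x)\le \mathsf p(x)$. Finally,
$$\mathbb E(\kappa-V)_+\ge\mathbb E(\kappa-G)_+\ge2\,\mathbb E(\kappa-\zeta_1)_+.\qquad∎$$

We show that $\mathsf P_{n,d}(\kappa)$ is exponentially small whenever $\omega(\kappa)\le1/2$ and
$$\delta\,|\kappa|\,\mathbb E(\kappa-\zeta_1)_+>1+4|\kappa|\Phi(\kappa)\sqrt\delta.\tag{19}$$
This implies the theorem. Indeed, (3) gives $|\kappa|\,\mathbb E(\kappa-\zeta_1)_+=(1+o_\kappa(1))/\delta_0$, and $|\kappa|\Phi(\kappa)\sqrt{\delta_0}=o_\kappa(1)$.

Both conditions persist when $\kappa$ decreases slightly, so by Lemma B.1 we may restrict to regular programs. Suppose, for a contradiction, that along a subsequence some regular $F$ succeeds with probability $e^{-o(d)}$.

**Step 1. Passing to Gaussian vectors.** Given $\zeta$, the function
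$$F_\zeta(p_1,p_2)=\min_{x\in\mathbb R}F\big((x,p_1),\,p_2+x\zeta\big)$$
is a regular program for the matrix $Z$. A point $p$ of its hypersurface $\Sigma$ lifts, through the minimizing $x$, to a point $\tilde p\in\mathbb R^d\times\mathbb R^n$. For some $\sigma>0$ and $q$ with $q^2+\sigma^2=1$, and up to positive factors,
$$\tilde p\propto\big((q,\sigma\theta),\ q\zeta+\sigma z\big),\qquad\nabla F(\tilde p)\propto\big((\langle\zeta,u\rangle,w),\ -u\big).$$
These two vectors are orthogonal. Success means $q\zeta+\sigma z\ge\kappa\mathbf 1$.

Apply (9) with $\Delta=0$ to the set $U_\zeta$ of $(p,t)\in\mathcal D_0$ such that $p$ is successful, $|s|\le n$ and $at\le d$. For fixed $p$, the variable $K=at$ ranges over $(0,d]$, and $dK=\sqrt{s^2+4K}\,dt\le2n\,dt$. Also $\int_0^de^{-K}K^k/k!\,dK\ge1/2$ for $k\le d-1$.

Hence, for independent standard Gaussians $h$ and $g$, the event $\mathcal E=\{(h,g)\in T_0U_\zeta\}$ has probability $e^{-o(d)}$. On $\mathcal E$, the point $(p,t)$ is a function of $(\zeta,h,g)$, and
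$$q\zeta+\sigma g+\sigma tu\ge\kappa\mathbf 1,\qquad t\le\|h\|,\qquad-t\langle u,g\rangle\le d.\tag{20}$$
Take two points of $\mathcal E$ with the same $h$ and with $F(\tilde p')\le F(\tilde p)$. Convexity gives $\langle\nabla F(\tilde p),\tilde p'\rangle\le0$. Combined with the identity (8), this yields
$$\big\langle u,\ q'(\zeta'-\zeta)+\sigma'(g'-g)\big\rangle\ge0.\tag{21}$$

**Step 2. Fixing the scalars.** We may discard the exponentially unlikely event that $\|h\|>2\sqrt d$ or $\max(\|\zeta\|,\|g\|)>2\sqrt n$. By the pigeonhole principle and Fubini's theorem, there are a vector $h$, a unit vector $(q_0,\sigma_0)$, a number $L$, and a set $\mathcal E_0$ of pairs $(\zeta,g)$ of probability $e^{-o(d)}$, on which $(\zeta,h,g)\in\mathcal E$ and
$$|q-q_0|+|\sigma-\sigma_0|\le\frac1n,\qquad|\langle u,V\rangle+L|\le1,\qquad\text{where }V=q_0\zeta+\sigma_0g.$$
Set $f=\sigma_0tu$. By (20), on $\mathcal E_0$ we have $f\ge(\kappa-o(1))\mathbf 1-V$ and $\|f\|\le2\sigma_0\sqrt d$.

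Pass to a subsequence on which $q_0$ converges and has constant sign. Outside an exponentially unlikely event, a positive fraction of the $V_i$ lie below $\kappa-1$. So the limit of $\sigma_0$ is positive.

Let $\mathcal E_+$ and $\mathcal E_-$ be the parts of $\mathcal E_0$ where $F(\tilde p)$ is at least, respectively at most, its median on $\mathcal E_0$. Define the deterministic function
$$D(v)=\sup_{(\zeta,g)\in\mathcal E_+}\langle-u(\zeta,g),v\rangle,$$
which is convex and 1-Lipschitz. By (21), $D(V)\le L+2$ on $\mathcal E_-$. Since $\mathbb P(\mathcal E_-)=e^{-o(d)}$, concentration gives
$$\mathbb E\,D(V)\le L+o(\sqrt d).\tag{22}$$

**Step 3. A comparison in convex order.** Fix $\eta\in(0,1)$, and take $\Lambda$ from Lemma E.1 with $q=q_0$. Acting entrywise, define
$$\tilde V=V-\eta\sigma_0g,\qquad\chi(x)=\min\{1,(\kappa-x)_+/\eta\},\qquad\psi=(1-\eta)\Lambda\big(\chi-\mathbb E\chi(\tilde V_1)\big),$$
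$$Y=\sigma_0g+\sigma_0^2\,\psi(\tilde V).$$
We claim that
$$\mathbb E\,D(V-\eta Y)\le\mathbb E\,D(V).\tag{23}$$

Let $\tilde{\mathsf p}$ be the density of $\tilde V_1$. Gaussian integration by parts gives
$$\mathbb E[\sigma_0g_1;\,\tilde V_1>x]=\sigma_0^2(1-\eta)\,\tilde{\mathsf p}(x).$$
Since $\psi(\tilde V_1)$ is centered and $0\le\chi\le\mathbf 1_{(-\infty,\kappa)}$,
$$\mathbb E[\psi(\tilde V_1);\,\tilde V_1>x]\ge-(1-\eta)\Lambda\,\mathbb P(\tilde V_1<\min(x,\kappa))\,\mathbb P(\tilde V_1>x)\ge-(1-\eta)\,\tilde{\mathsf p}(x).$$
The last step is Lemma E.1(a), applied to $\tilde V_1/\varsigma$ and $\kappa/\varsigma$, where $\varsigma^2=q_0^2+(1-\eta)^2\sigma_0^2\le1$.

Thus $\mathbb EY_1=0$ and $\mathbb E[Y_1;\tilde V_1>x]\ge0$ for all $x$. It follows that $\mathbb E[Y_1\beta(\tilde V_1)]\ge0$ for every bounded nondecreasing function $\beta$.

To prove (23) we may assume, by mollification, that $D$ is differentiable. Note that $V-\eta Y=\tilde V-\eta\sigma_0^2\psi(\tilde V)$ is an increasing entrywise function of $\tilde V$. So, given the other coordinates, $\partial_iD(V-\eta Y)$ is a bounded nondecreasing function of $\tilde V_i$. Taking expectations in
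$$D(V)\ge D(V-\eta Y)+\eta\,\langle\nabla D(V-\eta Y),Y\rangle$$
proves (23).

**Step 4. The contradiction.** For fixed $\eta$, the variable $D(V-\eta Y)$ is a Lipschitz function of $(\zeta,g)$. The variables $(\kappa-V_i)\chi(\tilde V_i)$ are i.i.d. and sub-Gaussian. Since $\mathbb P(\mathcal E_+)=e^{-o(d)}$, (22) and (23) give a point of $\mathcal E_+$ at which
$$-\langle u,V-\eta Y\rangle\le L+o(\sqrt d),\qquad\sum_i(\kappa-V_i)\chi(\tilde V_i)=n\,\mathbb E\big[(\kappa-V_1)\chi(\tilde V_1)\big]+o(d).$$
The first relation gives $\langle u,Y\rangle\le o(\sqrt d)$. Multiplying by $t/\sigma_0$ and using (20), we get $\langle f,\psi(\tilde V)\rangle\le d+o(d)$.

On the other hand, $f\ge(\kappa-o(1))\mathbf 1-V$, $\langle f,\mathbf 1\rangle\le2\sqrt{nd}$ and $\mathbb E\chi(\tilde V_1)\le2\Phi(\kappa)$. Letting $d\to\infty$, we obtain
$$(1-\eta)\Lambda\Big(\delta\,\mathbb E\big[(\kappa-V_1)\chi(\tilde V_1)\big]-4\Phi(\kappa)\sqrt\delta\Big)\le1.$$
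Now let $\eta\downarrow0$ and apply Lemma E.1(b). The result contradicts (19). ∎

## Appendix F. Proofs of Corollary 3 and Proposition 5

*Proof of Corollary 3.* Part (a) and the first claim of (b) follow from Theorem 2 and a union bound.

For the second claim of (b), choose $x'$ and $\eta>0$ with $xe^{\eta^2}<x'<\min(1,x+\varepsilon)$. Put $\kappa'=\kappa(1-\eta^2/\kappa^2)$, so that $\Phi(\kappa')/\Phi(\kappa)\to e^{\eta^2}$. Fix a subspace of dimension $\lceil x'd\rceil$.

Inside this subspace the density is $\delta/x'$. For large $|\kappa|$ this is at most $(1-\varepsilon')\log|\kappa'|/\Phi(\kappa')$, for some $\varepsilon'>0$ independent of $\kappa$. Under this condition, [MZZ, Section 4.1] proves that the subspace contains a $\kappa'$-margin solution $\theta_0$ with high probability.

Take an $(\eta/|\kappa|)$-net of the unit sphere of the subspace, of size at most $(3|\kappa|/\eta)^{\lceil x'd\rceil}\le|\kappa|^{(x+\varepsilon)d}$. For each $v$ in the net, consider the program that maximizes $\langle v,\theta\rangle$ subject to $A\theta\ge\kappa\mathbf 1$. Its feasible set is bounded with high probability.

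The point $(\kappa/\kappa')\theta_0$ is feasible. For the $v$ nearest to $\theta_0$ we have $\langle v,\theta_0\rangle\ge1-\eta^2/(2\kappa^2)$, so this point has objective value at least $1$. Every maximizer then has norm at least $1$, and this program succeeds. ∎

*Proof of Proposition 5.* We use [MZ, Corollary 3.1] with $q=1$. It states that if $f$ is differentiable, $\delta\,\mathbb Ef(G)^2=1$ and $\delta\,\mathbb Ef'(G)^2\le1$, then a polynomial-time algorithm outputs a unit vector $\theta$ such that the empirical law of $A\theta$ converges weakly, in probability, to the law of $G+f(G)$.

Suppose that $f$ is $C^1$, that $f(x)\ge(\kappa-x)_+$, and that
$$\delta\max\{\mathbb Ef(G)^2,\ \mathbb Ef'(G)^2\}<1.\tag{24}$$
Add a constant $3\eta>0$ to $f$ so that $\delta\,\mathbb Ef(G)^2=1$. Then only $o(n)$ entries of $A\theta$ lie below $\kappa+2\eta$. With high probability every submatrix of $A$ with $o(n)$ rows has operator norm $o(\sqrt n)$. Hence $\|((\kappa+2\eta)\mathbf 1-A\theta)_+\|=o(\sqrt n)$.

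By duality, the distance from $\theta$ to the polyhedron $\{\theta':A\theta'\ge(\kappa+\eta)\mathbf 1\}$ is
$$\sup_{u\ge0,\ \|u\|=1}\frac{\langle u,(\kappa+\eta)\mathbf 1-A\theta\rangle_+}{\|A^\top u\|}.$$
The numerator is at most $(o(\sqrt n)-\eta\|u\|_1)_+$, so only vectors with $\|u\|_1=o(\sqrt n)$ contribute. These form a set of Gaussian width $o(\sqrt n)$. Gordon's inequality [Gor] gives $\|A^\top u\|\ge(1-o(1))\sqrt d$ on this set. The distance is therefore $o(1)$, and projecting and normalizing yields a $\kappa$-margin solution.

It remains to choose $f$. First let $f(x)$ be the average of $\max(c_\kappa-\varepsilon/6,\ \kappa-x+y)$ over $y\in[-\varepsilon,\varepsilon]$. With $r=\kappa-c_\kappa$,
$$\mathbb Ef'(G)^2=\frac1{\delta_{\rm cvx}}-\frac{\varepsilon\,\phi(r)}6+O(\varepsilon^2),\qquad\mathbb Ef(G)^2=\frac1{\delta_{\rm cvx}}-\frac{\varepsilon\, c_\kappa\Phi(-r)}3+O(\varepsilon^2).$$
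For small $\varepsilon$, condition (24) therefore holds up to some $\delta_1>\delta_{\rm cvx}$.

For large $|\kappa|$, put $r=\kappa-1/|\kappa|$ instead. Take $f(x)=\kappa-x$ for $x\le r$, and $f(x)=|\kappa|^{-1}e^{-|\kappa|(x-r)}$ for $x\ge r$. Then
$$\mathbb Ef'(G)^2=\big(2/e+o_\kappa(1)\big)\Phi(\kappa),\qquad\mathbb Ef(G)^2=O\big(\Phi(\kappa)/\kappa^2\big).$$
So (24) holds up to $(e/2-o_\kappa(1))/\Phi(\kappa)$. ∎
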